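# Variance-free identification of large dynamic networks from barely more samples than noise sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the process noise in a dynamic network is rank-reduced, module parameters can sometimes be estimated without error. We determine how much data this takes, and how the estimate can be computed. We consider uniformly stable FIR and ARX networks with $L$ nodes, known topology, bounded degree and order, and white Gaussian excitation at every node. The noise is Gaussian and white in time, with an unknown covariance of rank $p$. If its range has coherence at most $c/\log L$, an iteration of node-wise linear regressions converges geometrically to the exact parameters, with high probability, from $N=p+O(\log L)$ samples. For randomly oriented noise, no method is variance-free when $N\le p$. For such noise we also determine the minimum estimation error when $L\gg N\log L$ and no noise source dominates. A weighted least squares estimate attains it up to a factor $1+o(1)$ and a shift of the data length by slightly more than $\log L$.

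## 1 Introduction

A dynamic network describes measured signals that are linked by dynamic modules and perturbed by unmeasured disturbances (Van den Hof et al., 2013). In a large network these disturbances may have far fewer sources than there are nodes. The noise is then rank-reduced.

Work on this situation has followed three lines. The first concerns identifiability (Gevers et al., 2019). The second concerns consistent estimation (Fonken et al., 2022; Cao et al., 2023). The third concerns accuracy. Weerts et al. (2018) showed that maximum likelihood estimation becomes a constrained least squares problem, and derived its Cramér–Rao bound. The bound can vanish, so that modules are estimated *variance-free*, an effect also seen by Everitt et al. (2015).

That variance analysis fixes the network and lets the data length $N$ grow. The criterion is non-convex, it requires the noise rank $p$ and an ordering of the nodes, and the penalty in its relaxation is left to the user. For a large network, with $L$ nodes, two questions remain:

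- How many samples does variance-free estimation take, and can a tractable method work with that few?
- What is the minimum variance when there are fewer samples?

We answer both for sparse, stable FIR and ARX networks of known topology, with white Gaussian noise and independent excitation at every node. If the noise is spread over sufficiently many nodes, $p+O(\log L)$ samples suffice. The method starts from zero and needs neither $p$ nor an ordering. For randomly oriented noise, $p$ samples never suffice. For such noise, when $L\gg N\log L$ and no source dominates, the minimum total error is governed by the solution $\kappa$ of

$$\sum_{k=1}^p\frac{s_k}{s_k+\kappa}=N,$$

where the $s_k$ are the nonzero eigenvalues of the noise covariance. For equally strong sources, the familiar factor $1/N$ in the variance becomes $1/N-1/p$.

The ingredients of the method are known. Weighting by an estimated noise covariance goes back to Zellner (1962), and learning a temporal covariance from a cross-section to Kiefer (1980). Instrumental variables were used in networks by Dankers et al. (2015). Our weight is that of iteratively reweighted least squares for low-rank matrices (Fornasier et al., 2011; Mohan and Fazel, 2012).

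The closest results concern other regimes. Tan et al. (2018) allow many equations but assume a sparse inverse covariance. Factor-model regressions (Bai, 2009) keep the number of factors fixed. The low-rank recovery guarantees known to us for comparable methods are local, or need more measurements than degrees of freedom by at least a constant factor (e.g. Kümmerle and Mayrink Verdun, 2021; Nayer and Vaswani, 2023). Here that factor is $1+O(\log L/p)$, the condition number is arbitrary, and the regressors depend on the noise through feedback. The equation for $\kappa$ is of Marchenko–Pastur type and also occurs in the analysis of random projections (Dereziński et al., 2020).

Section 2 defines the network and Section 3 the method. Section 4 treats variance-free estimation and Section 5 minimum variance. The proofs are in the appendices.

## 2 Dynamic network definition

The node signals satisfy

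$$w_j(t)=\varphi_j(t)^T\theta_j^0+r_j(t)+e_j(t),\qquad j=1,\dots,L,\quad t=1,\dots,N. \tag{1}$$

The regressor $\varphi_j(t)\in\mathbb R^{d_j}$ has entries $w_i(t-l)$, where $(i,l)$ runs through a known set $\mathcal N_j$ of pairs with $l\ge1$. The signals $w$ and $r$ are measured, and all signals are zero for $t\le0$. Pairs with $i=j$ are allowed. They give rational modules and colored disturbances of ARX type.

In matrix form (1) reads $w=G(q)w+r+e$. We write $(I-G(q))^{-1}=\sum_{l\ge0}T_lq^{-l}$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

**Assumption 1.** There are constants $d$, $C_0$ and $\rho<1$ such that:

- (a) $1\le d_j\le d$ and $|\theta_j^0|\le C_0$. All delays are at most $d$, and each node index $i$ occurs at most $d$ times in the sets $\mathcal N_1,\dots,\mathcal N_L$.
- (b) The absolute row and column sums of $T_l$ are at most $C_0\rho^l$.
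- (c) The vectors $r(t)$ are independent and $\mathcal N(0,I)$.

Given (a), condition (b) holds, for example, if the absolute coefficients entering each node, and those leaving it, sum to at most a fixed number below one. Loops are allowed.

**Assumption 2.** The vectors $e(t)$ are independent, $\mathcal N(0,\Lambda)$, and independent of $r$. Moreover $\Lambda_{jj}\le C_0$.

The matrix $\Lambda$ is unknown. It corresponds to $\check\Lambda^0$ in Weerts et al. (2018). Its nonzero eigenvalues are $s_1\ge\dots\ge s_p$.

**Definition 1.** The *coherence* $\mu$ is the largest diagonal entry of the orthogonal projector onto the range of $\Lambda$. The noise is *randomly oriented* if the eigenvalues of $\Lambda$ are fixed and its eigenvector matrix is drawn once, uniformly from the orthogonal group and independently of $r$.

Always $\mu\ge p/L$. For randomly oriented noise, $\mu=O((p+\log L)/L)$ with high probability.

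**Definition 2.** For $n>0$, the *residual noise level* $\kappa(n)$ is the smallest $\kappa\ge0$ with

$$\sum_{k=1}^p\frac{s_k}{s_k+\kappa}\le n. \tag{2}$$

Thus $\kappa(n)\le\operatorname{tr}\Lambda/n$, and $\kappa(n)=0$ if and only if $n\ge p$.

## 3 The identification setup

Let $\Phi_j=[\varphi_j(1)\cdots\varphi_j(N)]$. Let $z_j(t)$ and $Z_j$ be obtained from $\varphi_j(t)$ and $\Phi_j$ by replacing $w$ with $r$. Let $y_j$ be the row with entries $w_j(t)-r_j(t)$. The prediction errors form the $L\times N$ matrix $E(\theta)$ with rows $y_j-\theta_j^T\Phi_j$. In particular, $E=E(\theta^0)$ is the noise matrix.

The method has one design parameter, an integer $m$.

**Algorithm 1.** Set $\theta^{(0)}=0$. For $k=1,2,\dots$ put $\lambda_k=2^kL^{-4}$ and compute

$$Q_k=\big(I+\lambda_kE(\theta^{(k-1)})^TE(\theta^{(k-1)})\big)^{-1}, \tag{3}$$

$$\theta_j^{(k)}=(Z_jQ_k\Phi_j^T)^{-1}Z_jQ_ky_j^T,\qquad j=1,\dots,L. \tag{4}$$

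Stop after step $k$ if $\operatorname{tr}Q_k<m/2$.

For $N\le L$, a step costs $O(LN^2)$ operations.

**Remark 1.** The weight (3) acts over time rather than over nodes. It is nevertheless tied to the determinant criterion of maximum likelihood estimation, since

$$\det\big(I+\lambda E(\theta)^TE(\theta)\big)=\det\big(I+\lambda E(\theta)E(\theta)^T\big).$$

If $N>p$, there are $N-p$ linear combinations of the time samples in which the noise vanishes at all nodes. The weight learns these combinations gradually, as the penalty $\lambda_k$ grows.

## 4 Variance-free estimation

Fix any $a\ge1$. From here on $C$ and $c$ denote positive constants, sufficiently large and small respectively, that depend only on $d,C_0,\rho$ and $a$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, with*

$$C\log L\le m<N\le L,\qquad \mu\le c/\log L .$$

*With probability at least $1-L^{-a}$, Algorithm 1 is well defined and the following hold.*

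1. *Every computed iterate satisfies $|\theta^{(k)}-\theta^0|^2\le CL^42^{-k}$.*
2. *If $N\ge p+m$, the algorithm does not stop, and so $\theta^{(k)}\to\theta^0$ geometrically.*
3. *If it stops at step $k$, then $|\theta^{(k)}-\theta^0|^2\le C\kappa(N-m)$.*

**Proof.** See Appendix B. □

All iterations use the same $N$ samples. There is no lower bound on the nonzero eigenvalues of $\Lambda$, and the noise need not be weaker than the excitation. The next result shows that the data length cannot be reduced by more than $m$.

**Theorem 2.** *Consider (1) with excitation as in Assumption 1(c) and randomly oriented white Gaussian noise of rank $p\ge N$. For any estimator $\hat\theta$, even one that knows $s_1,\dots,s_p$, there are at most countably many $\theta$ with $\mathbb P_\theta(\hat\theta=\theta)>0$. The probability includes the orientation.*

**Proof.** See Appendix D. □

For example, take $p\ge\log L$ randomly oriented sources of equal strength, with bounded average noise power per node, and let $L\ge Cp\log L$. The noise then meets the conditions of Theorem 1 with high probability. The data length required for variance-free estimation therefore lies between $p+1$ and $p+C\log L$.

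Whiteness and Gaussianity of the noise can be dropped at the price of a constant factor.

**Proposition 1.** *Let Assumption 1 hold. Let $E$ be any matrix independent of $r$, with rank at most $cN$, squared row norms at most $C_0N$, and a column space of coherence at most $c/\log L$. Let $C\log L\le m\le N/2$ and $N\le L$. With probability at least $1-L^{-a}$, Algorithm 1 does not stop and statement 1 of Theorem 1 holds.*

**Proof.** See Appendix C. □

If $p$ sources pass through an unknown filter of McMillan degree $n_H$, then $\operatorname{rank}E\le p+n_H$. Subject to its other conditions, Proposition 1 thus covers dynamic noise without a noise model.

## 5 Minimum variance and the Cramér–Rao lower bound

To reach minimum variance, we replace the instruments by the regressors in the last step. If Algorithm 1 stops at step $k$, define

$$\hat\theta_j^{WLS}=(\Phi_jQ_k\Phi_j^T)^{-1}\Phi_jQ_ky_j^T. \tag{5}$$

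Otherwise let $\hat\theta^{WLS}=\lim_k\theta^{(k)}$.

Put $\sigma^2=\operatorname{tr}\Lambda/L$. Let $\bar\Sigma_j$ be the stationary covariance of $\varphi_j$ at $\theta^0$, computed with $\sigma^2I$ in place of $\Lambda$. We measure the error by

$$\mathcal L(\hat\theta,\theta)=\sum_{j=1}^L d_j^{-1}(\hat\theta_j-\theta_j)^T\bar\Sigma_j(\hat\theta_j-\theta_j).$$

The classical node-wise covariance $\sigma^2\bar\Sigma_j^{-1}/N$ corresponds to an expected error $\operatorname{tr}\Lambda/N$.

**Theorem 3.** *Consider networks that satisfy Assumption 1 with fixed constants, and have randomly oriented white Gaussian noise with $\sigma^2\le C_0$. Let $L\to\infty$, with $m<N$ and*

$$\frac{m}{\log L}\to\infty,\qquad \frac{N\log L}{L}\to0,\qquad \frac{s_1\log^2L}{L}\to0. \tag{6}$$

1. *With probability at least $1-L^{-a}$,*
$$\mathcal L(\hat\theta^{WLS},\theta^0)\le(1+o(1))\,\kappa(N-m).$$
2. *Every estimator, biased or not, and even one that knows $s_1,\dots,s_p$, satisfies*
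$$\sup_{\|\theta-\theta^0\|_\infty\le N^{-1/4}}\mathbb E_\theta\,\mathcal L(\hat\theta,\theta)\ge(1-o(1))\,\kappa(N+m).$$

*Probabilities and expectations include the orientation. Full rank is allowed.*

**Proof.** See Appendix E. □

**Remark 2.** Statement 1 holds uniformly over the neighborhood in statement 2. Reset the estimate to zero when it is undefined or its norm exceeds $L$. Its expected error is then at most $(1+o(1))\kappa(N-m)+CL^{2-a}$, where $a$ is arbitrary.

**Example 1.** For $p$ equally strong sources, $s_k=\sigma^2L/p$, and (2) gives

$$\frac{\kappa(N)}{L}=\sigma^2\Big(\frac1N-\frac1p\Big)_+ .$$

Under (6), if $m=o(N)$ and $m=o(p-N)$, the two bounds agree. The displayed value is then the asymptotic minimum error per node. It is positive for $N<p$, although the same network is identified variance-free from a record of length $p+m$.

**Example 2.** Suppose that the rank reduction is only approximate, so that $\Lambda=\Lambda_1+\epsilon I$ with $\operatorname{rank}\Lambda_1=p_1<N-m$. The left side of (2) is at most $p_1+\epsilon L/\kappa$. Under the conditions of Theorem 3, the error per node is therefore at most

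$$(1+o(1))\frac{\epsilon}{N-m-p_1}.$$

Each of the $p_1$ common sources costs at most one sample, and its strength does not enter the bound.

## 6 Conclusions

For sparse, fully excited FIR and ARX networks with white, well-spread noise, the noise rank determines the data length needed for variance-free estimation. A sequence of linear regressions succeeds with $p+O(\log L)$ samples, while for randomly oriented noise $p$ samples are insufficient. Under the conditions of Theorem 3, the residual noise level $\kappa$ describes the minimum error on both sides of this threshold.

The results do not cover unknown topology, partial excitation, or exact recovery with a noise rank proportional to $L$. We do not know whether the logarithmic margin is necessary for a tractable method.

## Appendix A. Preliminaries

Put $\ell=\log L$. "With high probability" (w.h.p.) means with failure probability at most $L^{-b}$, where $b$ can be made any fixed number by adjusting constants. Unions of polynomially many failure events are therefore harmless. We use the following facts.

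**(F1)** A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $u$ with probability at most $2e^{-cu^2}$. The same holds for a function of a uniform matrix on either component of $O(N)$ that is $\sqrt N$-Lipschitz in Frobenius norm (Vershynin, 2018; Meckes, 2019).

**(F2)** For a standard Gaussian vector $g$ and fixed $V$, w.h.p. $|g^TVg-\operatorname{tr}V|\le C(\sqrt\ell\|V\|_F+\ell\|V\|)$ (Vershynin, 2018).

**(F3)** If an $n_1\times n_2$ matrix $\mathcal X$ is linear in a centered Gaussian vector, then $\mathbb P(\|\mathcal X\|>u)\le(n_1+n_2)e^{-u^2/(2v)}$, where $v=\max(\|\mathbb E\mathcal X\mathcal X^T\|,\|\mathbb E\mathcal X^T\mathcal X\|)$ (Tropp, 2012).

**(F4)** For a standard Gaussian matrix $R$, $\mathbb E\|V_1RV_2\|\le\|V_1\|\|V_2\|_F+\|V_1\|_F\|V_2\|$ (Halko et al., 2011, Proposition 10.1).

**(F5)** Let $\Omega$ be standard Gaussian with $m$ columns, and let $\Pi$ project onto the range of $V\Omega$. For $2\le k\le m-2$,

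$$\mathbb E\|(I-\Pi)V\|_F^2\le\Big(1+\frac{k}{m-k-1}\Big)\sum_{i>k}\sigma_i(V)^2,$$

with singular values in decreasing order (Halko et al., 2011, proof of Theorem 10.5).

Call a row $u=(u(1),\dots,u(N))$ a *causal signal* if

$$u(t)=\sum_{l\ge1}\big[\alpha_lr(t-l)+\beta_le(t-l)\big],$$

where the fixed rows $\alpha_l,\beta_l$ have absolute sums at most $C\rho^l$. Rows of $\Phi_j$ and $Z_j$ are causal signals. So are their noise-driven parts, and bounded combinations of a bounded number of these rows.

Put $S=EE^T$. Let $\operatorname{var}u$ be the stationary variance of $u$, and let $\operatorname{var}_Su$ be the same expression with $S/N$ in place of $\Lambda$. The following lemma deals with feedback.

**Lemma 1.** *Let $N\le L$. Let $E$ be independent of $r$, with a law invariant under $E\mapsto EO$ for orthogonal $O$. Let $\Pi(E)\succeq0$ satisfy $\Pi(EO)=O^T\Pi(E)O$. For a causal signal $u$,*

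$$\mathbb E[u\Pi u^T\mid S]=\operatorname{tr}\Pi\,\big(\operatorname{var}_Su+O(h\ell/N)\big),\qquad h=1+\max_iS_{ii}/N .$$

**Proof.** All expectations are conditional on $S$, which determines $\operatorname{tr}\Pi$.

For $t>t'$, reversing the sign of $e(t)$ reverses $\Pi_{tt'}$ and leaves $u(t)u(t')$ unchanged. Hence only the terms $\Pi_{tt}u(t)^2$ contribute. The cross terms in $u(t)^2$ vanish as well, by a sign reversal or by independence of $r$.

The columns of $E$ are exchangeable. Thus $\mathbb E\Pi_{tt}=\operatorname{tr}\Pi/N$, and for $s\ne t$,

$$\mathbb E\,\Pi_{tt}(\beta e(s))^2=\frac{\operatorname{tr}\Pi\,|\beta E|^2-\mathbb E\sum_{t'}\Pi_{t't'}(\beta e(t'))^2}{N(N-1)}.$$

The row $\beta E$ is uniform on a sphere, so $\mathbb E\max_t(\beta e(t))^2\le C\ell|\beta E|^2/N$. The displayed expression is therefore $N^{-2}\operatorname{tr}\Pi\cdot\beta S\beta^T(1+O(\ell/N))$.

Sum over times and lags, using $\beta_lS\beta_l^T/N\le Ch\rho^{2l}$. The zero initial conditions contribute $O(h\operatorname{tr}\Pi/N)$. □

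For $\lambda>0$ define

$$P=(I+\lambda E^TE)^{-1},\qquad \nu=\nu(\lambda)=\operatorname{tr}P .$$

Then $\nu$ is nonincreasing and $\lambda\nu$ is nondecreasing in $\lambda$.

**Lemma 2.** *For white Gaussian noise and fixed $\lambda$,*

$$N-\nu=\sum_{k=1}^p\frac{s_k}{s_k+1/(\lambda q_k)}, \tag{7}$$

*where w.h.p. $|q_k-\nu|\le C(\sqrt{\ell\nu}+\ell)$ for all $k$.*

**Proof.** Write $E^TE=\sum_ks_kg_kg_k^T$ with independent standard Gaussian $g_k\in\mathbb R^N$. Let $P_{(k)}$ be $P$ with term $k$ omitted, and put $q_k=g_k^TP_{(k)}g_k$. The Sherman–Morrison formula turns $N-\nu=\lambda\sum_ks_kg_k^TPg_k$ into (7). Since $\nu\le\operatorname{tr}P_{(k)}\le\nu+1$ and $\|P_{(k)}\|\le1$, the bound follows from (F2). □

## Appendix B. Proof of Theorem 1

We compare each iterate with an ideal estimate that uses the unavailable weight $P$. The bounds will hold for all penalties and all perturbations of the weight at once. This is what allows the data to be reused.

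### B.1 Normalization

Put $\eta=\sqrt{\ell(\mu+1/m)}$. The hypotheses make $\eta$ smaller than any prescribed constant. Call $\lambda$ *admissible* if $\nu(\lambda)\ge m/8$. Define

$$A=\sqrt\lambda\,EP^{1/2},\quad F=AP^{1/2},\quad \psi_j=\frac{\Phi_jP^{1/2}}{\sqrt\nu},\quad \zeta_j=\frac{Z_jP^{1/2}}{\sqrt\nu}.$$

Let $a_j$ and $F_j$ be the rows of $A$ and $F$. Since $A^TA=I-P$, and $A$ has the column space of $E$,

$$\|F\|\le\|A\|\le1,\qquad \|F\|_F^2\le\nu,\qquad |F_j|^2\le|a_j|^2\le\mu. \tag{8}$$

Coherence is used only through (8).

Split $\psi_j=\psi_j^r+\psi_j^e$ into the parts driven by $r$ and by $e$. For a parameter vector $x$, let $D(x)$ be the matrix with rows $x_j^T\psi_j$.

Let $B_{ji}$ be the stationary cross-covariance of $z_j$ and $\varphi_i$. The covariance of $r_i(t-l)$ and $w_{i'}(t-l')$ is $(T_{l-l'})_{i'i}$ if $l\ge l'$, and zero otherwise. Ordered by delay, $B_{jj}$ is therefore triangular with unit diagonal. By Assumption 1,

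$$\|B_{jj}^{-1}\|\le C,\qquad \sum_i\|B_{ji}\|\le C. \tag{9}$$

The normalized ideal error $\xi=\xi(\lambda)$ has blocks

$$\xi_j=B_{jj}^{-1}\zeta_ja_j^T=\nu^{-1/2}B_{jj}^{-1}Z_jF_j^T.$$

### B.2 Uniform bounds

**Lemma 3.** *W.h.p. the following hold for all admissible $\lambda,\lambda'$, all $i,j$ and all $V\in\mathbb R^{N\times N}$. Here $\xi'=\xi(\lambda')$, and all other quantities are taken at $\lambda$.*

$$\|\zeta_j\|+\|\psi_j\|+\|\psi_j^e\|\le C,\qquad \|\zeta_j\psi_i^T-B_{ji}\|\le C\eta, \tag{10}$$

$$|\xi|\le C,\qquad |\xi_j|\le C\eta, \tag{11}$$

$$\sum_j|\zeta_jVa_j^T|^2+\sum_j|\xi_j|^2\|\zeta_jV\|_F^2\le C\eta^2\|V\|_F^2, \tag{12}$$

$$\|A^TD(\xi')\|_F+\|D(\xi')\zeta_j^T\|\le C\eta. \tag{13}$$

**Proof.** By (F2), w.h.p. all entries of $S/N-\Lambda$ are $O(\sqrt{\ell/N})$. Moreover, all rows of $\Phi_j$ and $Z_j$, and their noise-driven parts, have norm $O(\sqrt N)$.

*Reduction to a grid.* The singular vectors of $A$ and $P^{1/2}$ do not depend on $\lambda$. Their singular values are monotone in $\lambda$ and lie in $[0,1]$. The admissible interval can thus be divided into polynomially many pieces on which both matrices vary by at most $L^{-10}$.

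Choose one point in each piece, as a function of the singular values of $E$. Within a piece, the norms in (10)–(13) change by $O(L^{-5})$, where (12) is read as a bound on operator norms. This is $O(\eta)$. It suffices to treat values $\lambda,\lambda'$ that are fixed once $S$ is given.

*Proof of (10).* Given $S$, write $E=E_0O$ with $O$ uniform on $O(N)$, so that $P=O^TP_0O$. For a causal signal $u$, consider

$$|uP^{1/2}|=|uO^TP_0^{1/2}|.$$

This function is $C$-Lipschitz in $r$. Its mean over $r$ is $C\sqrt N$-Lipschitz in $O$, because $\sum_l|\beta_lE_0|\le C\sqrt N$ and the mean of $|u|$ is at most $C\sqrt N$.

Its square has the same mean on both components of $O(N)$. Indeed, the square is a polynomial of degree at most four in $O$, and for $N>4$ each monomial misses a column whose sign can be reversed.

By (F1), $|uP^{1/2}|$ is w.h.p. within $C\sqrt\ell$ of its conditional root mean square. Lemma 1 then gives

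$$uPu^T=\nu\big(\operatorname{var}u+O(\eta)\big). \tag{14}$$

Polarization yields (10).

For the rest of the proof we condition on $E$. The vectorized instruments, and the vectorized $r$-driven parts of the regressors, are centered Gaussian with covariance at most $CI$. This follows from Assumption 1, since $\|T_l\|\le C_0\rho^l$.

*Proof of (11).* The vector $\xi$ is centered Gaussian, with

$$\operatorname{Cov}\xi\preceq C\nu^{-1}\operatorname{diag}\big(|F_j|^2I_{d_j}\big). \tag{15}$$

By (8), this matrix has trace at most $C$ and norm at most $C\mu/\nu$. Hence w.h.p. $|\xi|\le C$ and

$$|\xi_j|\le v_j:=C\sqrt{\ell/\nu}\,|F_j|\le C\eta. \tag{16}$$

*Proof of (12).* Let $g$ be the stack of the matrices $\zeta_j$, or of the matrices $\psi_j^r$. Let $\mathcal X$ have rows $g_\alpha\otimes a_{j(\alpha)}$, where row $g_\alpha$ belongs to node $j(\alpha)$.

We have $\mathbb Egg^T\preceq CI$ and $\mathbb Eg_\alpha^Tg_\alpha\preceq(C/\nu)I$. The matrix $\mathbb E\mathcal X\mathcal X^T$ is the entrywise product of $\mathbb Egg^T$ and a positive semidefinite matrix with diagonal at most $\mu$. The Schur product theorem bounds its norm by $C\mu$. Also

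$$\mathbb E\mathcal X^T\mathcal X\preceq(C/\nu)\,I\otimes A^TA.$$

By (F3), w.h.p.

$$\|\mathcal X\|\le C\eta. \tag{17}$$

For $g=\zeta$, this bounds the first sum in (12).

For the second sum, let $R$ be the $L\times N$ excitation matrix and $J$ the shift matrix that delays a row by one step. Let $\bar V$ be diagonal, with $\bar V_{ii}^2$ the sum of $v_j^2$ over the nodes $j$ that use $w_i$. Then

$$\Big\|\sum_jv_j^2\zeta_j^T\zeta_j\Big\|\le\frac1\nu\sum_{l=1}^d\|\bar VRJ^lP^{1/2}\|^2.$$

Here $\|\bar V\|_F\le C\sqrt\ell$ and $\|\bar V\|\le C\sqrt{\ell/\nu}$. By (F4) and (F1), the right side is w.h.p. at most $C\ell/\nu\le C\eta^2$. With (16), this completes the proof of (12).

*Proof of (13).* The $r$-driven part of $A^TD(\xi')$ has Frobenius norm at most $C\eta|\xi'|$, by (17) with $g=\psi^r$.

The other part, $\sum_ja_j^T\xi_j'^T\psi_j^e$, is centered Gaussian. By (15), its expected squared Frobenius norm is at most

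$$C\sum_j\frac{|F_j(\lambda')|^2}{\nu(\lambda')}\,|a_j|^2\|\psi_j^e\|_F^2\le C\mu .$$

We used $\|\psi_j^e\|\le C$, an event determined by $E$. This part is thus w.h.p. at most $C\sqrt{\ell\mu}$.

Finally, (9)–(11) give

$$\|D(\xi')\zeta_j^T\|^2\le\sum_i|\xi_i'|^2\|\zeta_j\psi_i^T\|^2\le C\max_i|\xi_i'|^2+C\eta^2|\xi'|^2\le C\eta^2.\qquad\square$$

### B.3 One step of the algorithm

Apply (3)–(4) to a vector $\theta$ with an admissible penalty $\lambda$. Denote the weight by $Q$ and the result by $\theta^+$. Put

$$x=\sqrt{\lambda\nu}\,(\theta-\theta^0),\qquad x^+=\sqrt{\lambda\nu}\,(\theta^+-\theta^0),\qquad D=D(x).$$

Since $\sqrt\lambda E(\theta)P^{1/2}=A-D$ and $P+A^TA=I$, we have

$$Q=P^{1/2}KP^{1/2},\qquad K=(I+\Xi)^{-1},\qquad \Xi=D^TD-A^TD-D^TA.$$

The update becomes $x_j^+=(\zeta_jK\psi_j^T)^{-1}\zeta_jKa_j^T$.

**Lemma 4.** *Suppose that (9)–(13) hold and that $\eta$ is small enough. There is a constant $c_1>0$ with the following property. If $x=\beta\xi(\lambda')+x'$, with $\lambda'$ admissible, $0\le\beta\le\sqrt2$ and $|x'|\le c_1$, then the update is well defined and*

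$$|x^+-\xi(\lambda)|\le C\eta,\qquad |\operatorname{tr}Q-\nu|\le C\sqrt\nu .$$

**Proof.** By (10), (11) and (13),

$$\|D\|_F\le C,\qquad \|A^TD\|_F+\|D\zeta_j^T\|\le C(\eta+|x'|). \tag{18}$$

Since $D^TD\succeq0$, we have $I+\Xi\succeq I/2$ when $\eta$ and $c_1$ are small. From $K-I=-\Xi K$ it follows that

$$\|K-I\|_F\le2\|\Xi\|_F\le C,\qquad \|\zeta_j(K-I)\|\le C(\eta+c_1).$$

Hence $\zeta_jK\psi_j^T$ is within $C(\eta+c_1)$ of $B_{jj}$, and it has a bounded inverse.

Using $\zeta_ja_j^T=B_{jj}\xi_j$, we obtain

$$(\zeta_jK\psi_j^T)(x_j^+-\xi_j)=\zeta_j(K-I)a_j^T-\zeta_j(K-I)\psi_j^T\xi_j+(B_{jj}-\zeta_j\psi_j^T)\xi_j.$$

Stack these equations over $j$. The first two terms have norm at most $C\eta$, by (10) and by (12) with $V=K-I$. So does the third, by (10) and (11). This proves the first bound.

The second follows from $|\operatorname{tr}P(K-I)|\le\|P\|_F\|K-I\|_F$ and $\|P\|_F^2\le\nu$. □

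### B.4 Completion of the proof

Write $\nu_k=\nu(\lambda_k)$. W.h.p. $\|E\|^2\le CL^2$, so $\nu_1\ge N/2$ and $\lambda_1$ is admissible. At the first step $|x|^2=\lambda_1\nu_1|\theta^0|^2\le CL^{-2}$. Lemma 4 therefore applies with $\beta=0$.

Suppose that it applies at step $k$. Since $m$ is large,

$$|\theta^{(k)}-\theta^0|^2\le\frac{C}{\lambda_k\nu_k},\qquad \frac{\nu_k}{2}\le\operatorname{tr}Q_k\le2\nu_k. \tag{19}$$

If the algorithm continues, then $\nu_k\ge m/4$. Thus $\nu_{k+1}\ge\nu_k/2\ge m/8$, and $\lambda_{k+1}$ is admissible. The normalized error entering step $k+1$ is $\beta\xi(\lambda_k)+x'$, where

$$\beta=\sqrt{2\nu_{k+1}/\nu_k}\le\sqrt2,\qquad |x'|\le C\eta\le c_1.$$

So Lemma 4 applies at every step, and (19) gives statement 1.

Stopping at step $k$ implies $\nu_k<m$. Since $\nu_k\ge N-p$, statement 2 follows.

For statement 3 we may assume $\kappa=\kappa(N-m)>0$. Put $\lambda_*=1/((1+C\eta)m\kappa)$ and apply Lemma 2 at $\lambda_*$. If $\nu(\lambda_*)<m$, then all $q_k\le(1+C\eta)m$. Equation (7) then gives $N-\nu(\lambda_*)\le N-m$, a contradiction.

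Hence $\nu(\lambda_*)\ge m$ w.h.p. At the stopping step $\lambda_k>\lambda_*$, and so

$$\frac1{\lambda_k\nu_k}\le\frac1{\lambda_*m}=(1+C\eta)\,\kappa(N-m). \tag{20}$$

Together with (19), this proves statement 3. □

## Appendix C. Proof of Proposition 1

Condition on $E$. Now $\nu\ge(1-c)N\ge m$ for all $\lambda$. The first bound in (10) follows from $P\preceq I$ and the $O(\sqrt N)$ bounds on the row norms.

Redefine $B_{ji}$ as the conditional mean of $\zeta_j\psi_i^T$. Each entry of $\zeta_j\psi_i^T$ is the sum of a quadratic and a linear form in $r$. By (F2) and the Gaussian tail bound, it is w.h.p. within $C\sqrt{\ell/N}$ of its mean. This gives the second bound in (10).

An entry of $B_{ji}$ has the form $\operatorname{tr}(PV)/\nu$. Here $V$ is the $N\times N$ cross-covariance matrix of a delayed $r_{i'}$ and a delayed $w_{i''}$, so $\|V\|\le\sum_l|(T_l)_{i''i'}|$. Assumption 1 gives $\sum_i\|B_{ji}\|\le C$.

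Furthermore $|\operatorname{tr}(I-P)V|\le cN\|V\|$. Thus $B_{jj}$ differs from its stationary value by $O(c+1/N)$, and (9) holds when $c$ is small.

The proofs of (11)–(13), of Lemma 4 and of (19) use no further property of the noise. The new $B_{ji}$ are Lipschitz in $P$, so the grid argument also remains valid. Since $\nu\ge m$, the algorithm does not stop. □

## Appendix D. Proof of Theorem 2

The Gram matrix $M=E^TE$ has the law of $X^T\operatorname{diag}(s_k)X$, with $X$ a $p\times N$ standard Gaussian matrix. Let

$$E'=U'\operatorname{diag}(\sqrt{s_k})X,$$

with $U'$ uniform on $O(p)$. Its density is a compact mixture of nonsingular Gaussian densities and is invariant under left rotations. On matrices of rank $N$ it thus equals $\exp(-\chi(E'^TE'))$ for a smooth function $\chi$.

If an $n\times N$ matrix with $n\ge N$ has a density $g(M)$ that depends only on its Gram matrix, then $M$ has density proportional to $g(M)(\det M)^{(n-N-1)/2}$ (Muirhead, 1982, Theorem 2.1.14). A left-invariant law is determined by the law of $M$. Comparing $n=p$ with $n=L$ shows that $E$ has density

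$$f(E)=\text{const}\cdot e^{-\chi(M)}(\det M)^{-(L-p)/2}. \tag{21}$$

Given $r$, the map from $e$ to $w$ is affine with unit Jacobian. The conditional density of $w$ is therefore $f(E(\theta))$, which is positive almost everywhere. Consequently all laws $\mathbb P_\theta$ have the same null sets.

The events $\{\hat\theta=\theta\}$ are disjoint, so only countably many of them can have positive probability. □

## Appendix E. Proof of Theorem 3

Represent a uniform unit vector as a normalized Gaussian vector. Then (F2) and polarization give, w.h.p.,

$$\max_{i,j}|(\Lambda-\sigma^2I)_{ij}|\le C\big(\sqrt\ell\,\|\Lambda\|_F+\ell s_1\big)/L=o(1). \tag{22}$$

We used $\|\Lambda\|_F^2\le C_0Ls_1$ and (6). In particular, Assumption 2 holds w.h.p. with an enlarged constant.

Let $\Sigma_{ij}$ be the stationary cross-covariance of $\varphi_i$ and $\varphi_j$ given $\Lambda$. By (22) and Assumption 1(b), $\Sigma_{jj}=\bar\Sigma_j+o(1)$ uniformly in $j$. Since $z_j$ has identity covariance, $\bar\Sigma_j\succeq B_{jj}^TB_{jj}\succeq cI$.

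### E.1 Proof of statement 1

The law of $E$ is invariant under left rotations. By (F2), w.h.p. its column space has coherence at most $CN/L$, and $|F_j|^2\le C\ell\nu/L$ at all grid points. Appendix B thus applies with $\mu=CN/L$ and $\eta=o(1)$. Moreover, (16) improves to $|\xi_j|^2\le C\ell^2/L$.

If the algorithm does not stop, then $\hat\theta^{WLS}=\theta^0$. Otherwise consider the stopping step, whose incoming normalized error is $x=\beta\xi'+x'$ with $|x'|=o(1)$.

The full regressor covariance has bounded diagonal and norm at most $C(1+s_1)$. Hence $\sum_j\|\Sigma_{ij}\|^2\le C(1+s_1)$. By (14), $\psi_i\psi_j^T=\Sigma_{ij}+O(\eta)$. It follows that

$$\|D(\xi')D(\xi')^T\|_F^2\le\sum_{i,j}|\xi_i'|^2|\xi_j'|^2\|\psi_i\psi_j^T\|^2\le C\eta^2+\frac{C\ell^2(1+s_1)}{L}=o(1).$$

With (18), this gives $\|K-I\|_F=o(1)$.

The normalized error of (5) has blocks $(\psi_jK\psi_j^T)^{-1}\psi_jKa_j^T$. Here $\psi_jK\psi_j^T=\bar\Sigma_j+o(1)$ uniformly, and

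$$\sum_j|\psi_j(K-I)a_j^T|^2\le C\|K-I\|_F^2=o(1).$$

Put $b_j=(d_j\bar\Sigma_j)^{-1/2}\Phi_jF_j^T$. Since $\psi_ja_j^T=\Phi_jF_j^T/\sqrt\nu$, we obtain

$$\sqrt{\lambda\nu\,\mathcal L(\hat\theta^{WLS},\theta^0)}\le(1+o(1))\frac{|b|}{\sqrt\nu}+o(1). \tag{23}$$

We bound $|b|$ at every grid point of Lemma 3, which also covers the data-dependent stopping step. Lemma 1 with $\Pi=F_j^TF_j$ gives

$$\mathbb E[|b|^2\mid S]=(1+o(1))\|F\|_F^2\le(1+o(1))\nu .$$

Write $E=E_0O$ and $F=F_0O$. The function $|b|$ is $C$-Lipschitz in $r$. A change $\Delta$ of $O$ affects $b$ through $F$ and through the regressors. These two effects have norm at most

$$C\max_j\|\Phi_j\|\,\|F_0\Delta\|_F\quad\text{and}\quad C\sqrt N\sum_l\rho^l\|\Delta J^lF^T\|_F .$$

The mean of $|b|$ over $r$ is therefore $C\sqrt N$-Lipschitz in $O$. As in the proof of (14), w.h.p.

$$|b|\le(1+o(1))\sqrt\nu+C\sqrt\ell=(1+o(1))\sqrt\nu.$$

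Statement 1 follows from (23) and (20). □

### E.2 An inverse moment

For statement 2 we may assume $p>N+m$. Put $\kappa=\kappa(N+m)>0$.

**Lemma 5.** *The matrix $M=E^TE$ satisfies*

$$\big(\mathbb E(\operatorname{tr}M^{-1})^4\big)^{1/4}\le CL^2/\kappa,\qquad \mathbb E\operatorname{tr}M^{-1}\le(1+o(1))/\kappa .$$

**Proof.** The reciprocal of $(M^{-1})_{tt}$ is the squared distance from $e(t)$ to the span of the other columns. Given those columns and $\Lambda$, it is a Gaussian quadratic form whose matrix is $\Lambda$ minus a matrix of rank $N-1$. By interlacing, it stochastically dominates $s_{N+9}\chi^2_{10}$.

From (2), $N+m\le N+8+Ls_{N+9}/\kappa$, so $s_{N+9}\ge\kappa/L$. Since $1/\chi^2_{10}$ has a finite fourth moment, the first bound follows.

For the second bound, append $m$ further noise samples, and let $M_+$ be the resulting Gram matrix. Choose $\epsilon\to0$ with $\epsilon^4m/\ell\to\infty$. Put $n_0=\epsilon^2m$ and $\lambda=1/(n_0\kappa)$, and apply Lemma 2 to the extended record.

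If $\nu>(1+\epsilon)n_0$, then all $q_k\ge n_0$, and (7) gives $N+m-\nu\ge N+m$. This is impossible, so w.h.p. $\nu\le(1+\epsilon)n_0$.

On this event, at most $k=\lceil4\epsilon m\rceil$ eigenvalues of $M_+$ are below $1/(\lambda\epsilon)$. The reciprocals of the others sum to at most

$$(1+\epsilon)\lambda\nu\le(1+\epsilon)^2/\kappa.$$

Let $\Omega=[0\;\;I_m]^T$, and let $\Pi$ project onto the range of $M_+^{-1/2}\Omega$. Block inversion gives

$$\operatorname{tr}M^{-1}=\|(I-\Pi)M_+^{-1/2}\|_F^2 .$$

Given its eigenvalues, $M_+$ has uniformly distributed eigenvectors. We may therefore replace $\Omega$ by an independent Gaussian matrix. On the event above, (F5) bounds the conditional mean by $(1+O(\epsilon))/\kappa$. The complementary event contributes $o(1/\kappa)$, by the first bound and Hölder's inequality. □

### E.3 Proof of statement 2

Let $W=-\nabla\log f(E)$, with $f$ as in (21), and let $\Lambda'=U'\operatorname{diag}(s_k)U'^T$. Differentiating the Gaussian mixture of Appendix D gives

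$$2E'\nabla\chi(M)=\mathbb E[\Lambda'^{-1}E'\mid E'].$$

Multiplying by $E'^T$ yields $2M\nabla\chi(M)=\mathbb E[X^TX\mid M]$. Hence

$$W=EM^{-1}\big(\mathbb E[X^TX\mid M]+(L-p)I\big).$$

By (F4) and (F1), w.h.p. $\|X\|\le\sqrt p+\sqrt N+C\sqrt\ell$, so that $\|X\|^2+L-p\le(1+o(1))L$. Jensen's inequality and Lemma 5 now give

$$\mathbb E\|W\|_F^2\le\mathbb E\big[(\|X\|^2+L-p)^2\operatorname{tr}M^{-1}\big]\le(1+o(1))L^2/\kappa. \tag{24}$$

Exceptional events are negligible here and below by Hölder's inequality, because $\|X\|$, $\|S\|$ and $\kappa\operatorname{tr}M^{-1}$ have the required moments bounded by powers of $L$.

By a Neumann series, Assumption 1 holds with slightly adjusted constants throughout $\|\theta-\theta^0\|_\infty\le N^{-1/4}$. The regressor covariances change by $o(1)$ on this set.

The score for $\theta_j$ is $\Phi_jW_j^T$, where $W_j$ is row $j$ of $W$. Since $f(EO)=f(E)$, we have $W(EO)=W(E)O$. Sign reversals show that the score has mean zero.

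Apply Lemma 1 with $\Pi=W_j^TW_j$. By (22) and (F2), w.h.p. all entries of $S/N-\sigma^2I$ are $o(1)$. By left invariance, $\mathbb E|W_j|^2=\mathbb E\|W\|_F^2/L$. With (24), the Fisher information for $\theta_j$ satisfies

$$\mathcal I_j(\theta)\preceq(1+o(1))\frac L\kappa\,\bar\Sigma_j,$$

uniformly in $j$ and on the neighborhood.

Give the coordinates of $\theta$ independent cosine-squared priors on this neighborhood. Their Fisher information is $O(\sqrt N)$. Rank-deficient $L\times N$ matrices have codimension at least two, so for almost all data the likelihood is smooth along almost every coordinate line.

The van Trees inequality (Gill and Levit, 1995) therefore applies. It bounds the prior-averaged error matrix from below by the inverse of the sum of the mean Fisher information and the prior information. For node $j$ it gives

$$\mathbb E(\hat\theta_j-\theta_j)(\hat\theta_j-\theta_j)^T\succeq\Big((1+o(1))\frac L\kappa\bar\Sigma_j+C\sqrt N\,I\Big)^{-1}.$$

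Since $L/\kappa\ge N/C_0$, the prior term is negligible. Multiply by $\bar\Sigma_j/d_j$, take traces and sum over $j$. The prior mean of $\mathbb E_\theta\mathcal L(\hat\theta,\theta)$ is at least $(1-o(1))\kappa$, and hence so is its supremum. □
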